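# A short proof of the generalized Simes inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sarkar's generalization of the Simes inequality bounds a joint probability of order statistics in terms of $k$-dimensional marginal distributions. We prove it, together with its equality case, by exhibiting its two sides as the first and last terms of one monotone sequence.

## 1. Introduction

Write $X_{1:n}\le\cdots\le X_{n:n}$ for the order statistics of $X_1,\ldots,X_n$. For variables uniform on $(0,1)$, Simes [17] studied the inequality

$$P\{X_{j:n}\ge j\alpha/n,\ j=1,\ldots,n\}\ge 1-\alpha, \tag{1.1}$$

and showed that independence gives equality. Sarkar and Chang [16] and Sarkar [12] proved (1.1) under positive dependence, the latter for all multivariate totally positive of order two (MTP$_2$) distributions. The inequality underlies the procedure of Hochberg [6]. It is also the global null case of the false discovery rate (FDR) bound of Benjamini and Hochberg [1] and Benjamini and Yekutieli [2].

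Sarkar [14] generalized (1.1) to the order statistics of ranks $k,\ldots,n$. In [15] he proved the generalization under a regression condition, and that result is Theorem 2.1 below. Both of his proofs start from an exact formula for the probability in question and then determine the sign of its remainder terms.

For $k=1$, the shortest proofs we know under dependence come from the FDR literature. They are those of Blanchard and Roquain [3] and of Finner, Dickhaus and Roters [4], the second of which is presented concisely by Wang [19]. They split the probability of rejection among the individual hypotheses, and bound each share by summing over the values of the random number of rejections.

Under independence there is another route, the reverse martingale argument of Storey, Taylor and Siegmund [18]. Positive dependence does not in general give a reverse martingale; see Heesen and Janssen [5]. However, Newman and Wright [11] observed that a maximal inequality only requires increments to be tested against monotone functions of the past. Ming et al. [10] recently gave a version of Ville's inequality of this kind. We apply their idea, without using their results, to a normalized binomial coefficient of the number of observations below a threshold.

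Section 2 contains the proof. Section 3 recovers the other theorem of [15], on $t$ distributions, and Section 4 compares the proof with the earlier ones.

## 2. The generalized Simes inequality

Fix $1\le k\le n$. Throughout, $S$ ranges over the $k$-element subsets of $\{1,\ldots,n\}$, and

$$M_S=\max_{i\in S}X_i,\qquad F_S(t)=P\{M_S\le t\},\qquad X^{-S}=(X_i)_{i\notin S}.$$

Monotonicity in several variables is coordinatewise, and an event is called nondecreasing if its indicator is.

**Condition 2.1.** For each $S$ and each bounded nondecreasing Borel function $\phi$, the regression $E\{\phi(X^{-S})\mid M_S=z\}$ is nondecreasing in $z$.

**Theorem 2.1** (Sarkar [15]). *Assume Condition 2.1. Let $a_k\le\cdots\le a_n$ be such that, for each $S$, the ratio $F_S(a_j)/\binom jk$ is nondecreasing in $j=k,\ldots,n$. Then*

$$P\{X_{k:n}>a_k,\ldots,X_{n:n}>a_n\}\ \ge\ 1-\binom nk^{-1}\sum_S F_S(a_n). \tag{2.1}$$

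*Equality holds if the $X_i$ are independent and each of these ratios is constant in $j$.*

In [15] the variables are continuous and the event is written with $X_{j:n}\ge a_j$, which then gives the same probability. With strict inequalities, continuity is not needed.

We use Condition 2.1 through a standard consequence, going back to Lehmann [9]: for every nondecreasing event $B$ determined by $X^{-S}$,

$$P(B\mid M_S\le t)\ \text{ is nondecreasing in } t \text{ on } \{t:F_S(t)>0\}. \tag{2.2}$$

Indeed, this probability is an average of the nondecreasing function $P(B\mid M_S=z)$ over $z\le t$. Raising $t$ only brings in values at least as large as those already averaged.

*Proof of Theorem 2.1.* Let $N_j=\#\{i:X_i\le a_j\}$, so that $X_{j:n}>a_j$ means $N_j<j$. For $j=k,\ldots,n$, put

$$A_j=\{N_l<l\ \text{ for } l=j,\ldots,n\},\qquad W_j=\frac{\binom{N_j}{k}}{\binom jk}=\binom jk^{-1}\sum_S I(M_S\le a_j),$$

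and

$$q_j=E\{(1-W_j)\,I(A_j)\}. \tag{2.3}$$

Since $W_k=0$ on $A_k$, the left side of (2.1) is $q_k$. Since $W_n=1$ off $A_n$, the right side is $q_n$. It suffices to show that $q_j\ge q_{j+1}$ for $k\le j<n$, with equality in the stated case.

On $A_{j+1}\setminus A_j$ we have $j\le N_j\le N_{j+1}\le j$, so $W_j=1$ there. We may therefore replace $A_j$ by $A_{j+1}$ in (2.3), which gives

$$q_j-q_{j+1}=E\{W_{j+1}I(A_{j+1})\}-E\{W_jI(A_{j+1})\}. \tag{2.4}$$

When $M_S\le a_{j+1}$, all $k$ variables in $S$ are counted in every $N_l$ with $l>j$. So $A_{j+1}$ then agrees with the nondecreasing event

$$B_S=\big\{\#\{i\notin S:X_i\le a_l\}<l-k\ \text{ for } l=j+1,\ldots,n\big\}.$$

Hence, reading terms with $F_S(a_r)=0$ as zero,

$$E\{W_rI(A_{j+1})\}=\sum_S\frac{F_S(a_r)}{\binom rk}\;P(B_S\mid M_S\le a_r),\qquad r=j,\,j+1. \tag{2.5}$$

Both factors are nondecreasing in $r$, the first by assumption and the second by (2.2). Thus (2.4) is nonnegative. If the ratios are constant and the $X_i$ are independent, neither factor depends on $r$, and (2.4) is zero. □

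**Remark 2.1.** The proof uses (2.2) only for the events $B_S$ and for $t\le a_n$. Any assumption that gives this much can replace Condition 2.1.

**Remark 2.2.** Let the $X_i$ be continuous and satisfy Condition 2.1 with $\min_{i\in S}X_i$ in place of $M_S$. Let $G_S$ be the cdf of this minimum. Applying Theorem 2.1 to the $-X_i$ with $a_j=-b_{n-j+1}$ gives

$$P\{X_{1:n}\le b_1,\ldots,X_{n-k+1:n}\le b_{n-k+1}\}\ \ge\ \binom nk^{-1}\sum_S G_S(b_1), \tag{2.6}$$

whenever $b_1\le\cdots\le b_{n-k+1}$ and each ratio $[1-G_S(b_{n-j+1})]/\binom jk$ is nondecreasing in $j=k,\ldots,n$. The equality case carries over as well. This is Theorem 2.1\* of [15].

A density $f$ is MTP$_2$ if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for all $x,y$. Under such a density, any two bounded nondecreasing functions have nonnegative covariance (Karlin and Rinott [7]). Combining this fact with the truncation used in [14] recovers the MTP$_2$ results of [14, 15].

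**Corollary 2.1.** *If $(X_1,\ldots,X_n)$ has an MTP$_2$ density, then (2.1) and (2.6) hold under the stated requirements on the constants.*

*Proof.* Let $s\le t$ with $F_S(s)>0$. Given $M_S\le t$, the density is proportional to $f(x)\prod_{i\in S}I(x_i\le t)$, which is again MTP$_2$. Under this law, a nondecreasing event $B$ and the nonincreasing event $\{M_S\le s\}$ have nonpositive covariance. That is, $P(B\mid M_S\le s)\le P(B\mid M_S\le t)$, so Remark 2.1 gives (2.1). The $-X_i$ also have an MTP$_2$ density, which gives (2.6). □

## 3. The Simes inequality for $t$ distributions

In this section $k=1$. Remark 2.1 lets us treat $t$ distributions without repeating any part of the proof above.

**Theorem 3.1** (Sarkar [15]). *Let $X\sim N_n(0,\Sigma)$, where $\Sigma$ has unit diagonal. Let $Z\sim\chi_\nu/\sqrt\nu$ be independent of $X$, and put $T_i=X_i/Z$. Suppose that the constants satisfy the requirements of Section 2 for the variables concerned.*

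*(i) If $\Sigma$ has no negative entries, the $T_i$ satisfy (2.1) when $a_n\le0$, and (2.6) when $b_1\ge0$.*

*(ii) If $-D\Sigma^{-1}D$ has nonnegative off-diagonal entries for some diagonal matrix $D$ with diagonal entries $\pm1$, the $|T_i|$ satisfy (2.1) and (2.6).*

The change of variables below is Sarkar's [13, 15]. As in [15], part (ii) uses two results of Karlin and Rinott. Under the hypothesis of (ii), $(|X_1|,\ldots,|X_n|)$ has an MTP$_2$ density [8]. Under an MTP$_2$ density, the conditional expectation of a nondecreasing function given one coordinate is nondecreasing in that coordinate [7].

*Proof of Theorem 3.1.* Let $Y_m=X_m$ in case (i) and $Y_m=|X_m|$ in case (ii), and put $V=Y/Z$. Fix $S=\{i\}$. For the vector $V$, each event $B_S$ has the form $\{V^{-S}\in C\}$, where $C$ is built from the half-spaces $\{v_m>a_l\}$ by unions and intersections. For $z>0$, set

$$g(y,z)=P\{Y^{-S}/z\in C\mid Y_i=y\}.$$

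This function is nondecreasing in $y$. In case (i), that is because $X_m=\Sigma_{mi}X_i+\varepsilon_m$, with the vector of residuals independent of $X_i$. In case (ii), it follows from the two results just quoted. As a function of $z$, it is nondecreasing in case (i), since every $a_l\le0$, and nonincreasing in case (ii), since every $Y_m\ge0$.

The variables $X_i^2$ and $\nu Z^2$ are independent chi-squares, so their sum is independent of their ratio. The sign of $X_i$ is independent of the pair. Hence $\rho=(Y_i^2+\nu Z^2)^{1/2}$ is independent of $V_i$, and

$$P(B_S\mid V_i=t)=E\,g\!\left(\frac{\rho t}{\sqrt{\nu+t^2}},\ \frac{\rho}{\sqrt{\nu+t^2}}\right). \tag{3.1}$$

The first argument of $g$ increases with $t$. The second increases for $t\le0$ and decreases for $t\ge0$. So (3.1) is nondecreasing on $t\le0$ in case (i), and on $t\ge0$ in case (ii). Averaging gives (2.2) for $t\le a_n$, and Remark 2.1 gives (2.1).

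In case (i), (2.6) follows because $-T$ has the same law as $T$. In case (ii), the argument works for every nondecreasing Borel set $C$. Passing to complements gives the required monotonicity for $-V$, and hence (2.6). □

## 4. Concluding remarks

Since $X_{j:n}\le a_j$ exactly when $W_j\ge1$, inequality (2.1) can be written as

$$P\Big\{\max_{k\le j\le n}W_j\ge1\Big\}\le E\,W_n.$$

It is thus a maximal inequality for $W_n,W_{n-1},\ldots,W_k$, and $1-q_j$ is the mean at index $j$ of this sequence stopped on reaching 1. The sequence cannot jump over 1, which explains why the bound is attained under independence.

The proof in [15] introduces the step-up index $R=\max\{j:X_{j:n}\le a_j\}$ and a further index $R_S$ for each subset. It expands $I(R=r)$ by counting $k$-subsets, sums by parts, rearranges the resulting formula, and applies a covariance inequality to each remainder term.

The FDR argument of [4, 19] can also be adapted to general $k$, and is shorter than that. It still needs $R$, the $R_S$ and the relation between them. It then needs a decomposition of $P(R\ge k)$ into a double sum over $S$ and $r$, followed by a separate telescoping argument for $\sum_rP(R_S=r\mid M_S\le a_r)\le1$.

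Our proof shares with these the counting of $k$-subsets and the use of positive dependence at two adjacent thresholds. The random indices, the decomposition over their values and the estimate of the resulting sum are all replaced by the observation that $W_j=1$ on $A_{j+1}\setminus A_j$. Sarkar's exact formula ([14, Lemma 2.1] and [15, (2.9)]) is no longer an input. It follows by summing (2.4) over $j$ and substituting (2.5), neither of which uses any dependence assumption.

## References

[1] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57** 289–300.

[2] Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* **29** 1165–1188.

[3] Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* **2** 963–992.

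[4] Finner, H., Dickhaus, T. and Roters, M. (2009). On the false discovery rate and an asymptotically optimal rejection curve. *Ann. Statist.* **37** 596–618.

[5] Heesen, P. and Janssen, A. (2015). Inequalities for the false discovery rate (FDR) under dependence. *Electron. J. Stat.* **9** 679–716.

[6] Hochberg, Y. (1988). A sharper Bonferroni procedure for multiple tests of significance. *Biometrika* **75** 800–802.

[7] Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.* **10** 467–498.

[8] Karlin, S. and Rinott, Y. (1981). Total positivity properties of absolute value multinormal variables with applications to confidence interval estimates and related probabilistic inequalities. *Ann. Statist.* **9** 1035–1049.

[9] Lehmann, E. L. (1966). Some concepts of dependence. *Ann. Math. Statist.* **37** 1137–1153.

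[10] Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

[11] Newman, C. M. and Wright, A. L. (1982). Associated random variables and martingale inequalities. *Z. Wahrsch. Verw. Gebiete* **59** 361–371.

[12] Sarkar, S. K. (1998). Some probability inequalities for ordered MTP$_2$ random variables: a proof of the Simes conjecture. *Ann. Statist.* **26** 494–504.

[13] Sarkar, S. K. (2002). Some results on false discovery rate in stepwise multiple testing procedures. *Ann. Statist.* **30** 239–257.

[14] Sarkar, S. K. (2008a). Generalizing Simes' test and Hochberg's stepup procedure. *Ann. Statist.* **36** 337–363.

[15] Sarkar, S. K. (2008b). On the Simes inequality and its generalization. *IMS Collections* **1** 231–242. arXiv:0805.2322.

[16] Sarkar, S. K. and Chang, C.-K. (1997). The Simes method for multiple hypothesis testing with positively dependent test statistics. *J. Amer. Statist. Assoc.* **92** 1601–1608.

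[17] Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika* **73** 751–754.

[18] Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. Roy. Statist. Soc. Ser. B* **66** 187–205.

[19] Wang, R. (2022). Elementary proofs of several results on false discovery rate. arXiv:2201.09350.
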